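# Data Discovery from Local Minima of Similarity Scores: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some databases answer a query only with its distance to the closest stored point. Altiparmak et al. showed that a fixed grid of such queries discovers the whole database, provided that the scores are exact, the points lie in a known box, and a positive lower bound on their mutual distances is known. In this study, we give a two-step proof of their theorem, with the same grid and the same number of queries, for every dimension and every $l_p$ norm with $1\le p<\infty$. The local minima of the scores are exactly the data points rounded to the grid, and the queries on the two sides of a minimum undo the rounding. The proof uses no derivatives, score threshold, or auxiliary lemmas. It also covers $p=1$ and points on the boundary of the box, where the original argument has gaps.

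## 1 Introduction

Many collections of numeric data can be reached only through a similarity search interface. Researchers who need the data, and owners who wish to protect it, both want to know how much such an interface reveals. Tosun and Ferhatosmanoglu [8] distinguished two kinds of interface:

- **Reply Model.** The answer to a query consists of the stored vectors closest to it.
- **Score Model.** The answer is only the distance from the query to the closest stored vector.

Reconstruction from a returned nearest vector has been studied by Prabhu and Woodruff [7] and by Black and So [2]. When only distances are returned, a single hidden vector can be found by subtracting powers of the scores [8, 3]. Phillips and Tang [6] reconstruct suitably separated planar trajectories from distances sampled on a grid.

For a database of many points, the difficulty is that a score does not say which point produced it. Altiparmak et al. [1] overcame this for points in a box $\prod_{i=1}^n[l_i,u_i]$ with mutual $l_p$ distances at least $c$. Their main result (Theorem 3 of [1], with the Euclidean plane treated in Theorem 1) is that the database is discovered by a grid of

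$$\prod_{i=1}^n\left(\left\lceil\frac{u_i-l_i}{c'}\right\rceil+1\right)\ \text{ probes with spacing }\ c'=\min\left\{\frac c4,\ \frac{c}{2n^{1/p}}\right\}. \tag{1}$$

Their argument selects the probes whose score is at most $c/4$. Such a probe may be several grid steps from its data point, and the coordinates are found by inverting $|t+1|^p-|t|^p$ on the whole real line. This is justified by differentiating on three intervals. The multiple-point argument is written out in the plane and outlined in general. We know of no other proof of the theorem.

We select the probes that are local minima of the score instead. This study makes the following contributions:

- A self-contained proof of (1) is given for all $n\ge1$ and $1\le p<\infty$ at once.
- The same proof allows any spacing up to $c/(n^{1/p}+2)$, which is never smaller than $c'$.
- Two gaps in [1], at $p=1$ and at the boundary of the box, are exhibited and closed.

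Several ingredients are borrowed. The grid, and the use of the triangle inequality to tie nearby scores to one data point, come from [1]. Fernández, Woodruff and Yasuda [3, Theorem 3.4 and Appendix A] recover a single integer vector by querying on opposite sides of each coordinate, and our equation (2) is a local version of their device. Locating a discrete extremum and refining it from adjacent samples is standard in subpixel peak detection [5]. The continuous counterpart of our first step, that the distance to a discrete set has local minima only on that set, is well known (see, for polyhedral distances, [4, Lemma 12]). No result from these papers is assumed below.

## 2 Methods

Fix $1\le p<\infty$ and write $\|x\|=(\sum_{i=1}^n|x_i|^p)^{1/p}$. The database $D$ is a nonempty finite subset of a known box $\prod_i[l_i,u_i]$. Any two of its points are at distance at least $c$, where $c>0$ is known. A query $x$ receives the exact score

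$$f(x)=\min_{y\in D}\|x-y\|.$$

For a spacing $h>0$, the *probes* are the points whose $i$th coordinate, for every $i$, is one of

$$l_i,\quad l_i+h,\quad \dots,\quad l_i+\lceil (u_i-l_i)/h\rceil\,h .$$

The lower and upper *neighbors* of a probe $v$ on axis $i$ are $v-he_i$ and $v+he_i$, where $e_i$ is the $i$th unit vector. A neighbor that would fall off the grid is replaced by $v$ itself. A probe is a *local minimum* if none of its neighbors has a smaller score.

A probe $v$ is a *rounding* of a point $y$ if $|v_i-y_i|\le h/2$ for all $i$. The grid spans the box, so every data point has a rounding.

### 2.1 Discovery of Multiple Data Points in $n$ Dimensions

**Algorithm 1.** The Local Minimum Algorithm

1. Query every probe.
2. For each local minimum $v$, save the point $z$ defined as follows. For each axis $i$, let $a$ and $b$ be the lower and upper neighbors of $v$ on that axis, and let $z_i$ be the solution $t\in[a_i,b_i]$ of
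$$(t-a_i)^p-(b_i-t)^p=f(a)^p-f(b)^p. \tag{2}$$
3. Return the set of saved points.

**Theorem 1.** *Under the assumptions above, if $(n^{1/p}+2)h\le c$, then every equation in Algorithm 1 has exactly one solution in its interval, and the algorithm returns exactly $D$.*

*Proof.* Since every data point has a rounding, it suffices to show that

(i) every local minimum is a rounding of a data point, and

(ii) every rounding of a data point $y$ is a local minimum, at which the algorithm saves $y$.

(i) Let $v$ be a local minimum and $y$ a data point closest to it. Suppose $|v_i-y_i|>h/2$ for some $i$. One step toward $y$ along axis $i$ stays on the grid, since $y$ is in the box, and reaches a neighbor $w$ closer to $y$. Then $f(w)\le\|w-y\|<\|v-y\|=f(v)$, a contradiction.

(ii) Let $v$ be a rounding of $y\in D$, and let $w$ be $v$ or one of its neighbors. Then

$$\|w-y\|\le\|w-v\|+\|v-y\|\le h+n^{1/p}h/2\le c/2 .$$

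Every other data point is therefore at distance at least $c-c/2$ from $w$, so $f(w)=\|w-y\|$. Each $v_i$ is a grid value nearest to $y_i$, so $v$ is a local minimum. Its neighbors $a,b$ on axis $i$ satisfy $a_i\le y_i\le b_i$ and agree in all other coordinates. Hence

$$f(a)^p-f(b)^p=(y_i-a_i)^p-(b_i-y_i)^p,$$

and $y_i$ solves (2). There is no other solution in $[a_i,b_i]$, because $(t-a_i)^p$ strictly increases there while $(b_i-t)^p$ decreases. ∎

Equation (2) is linear for $p=1$ and $p=2$. For other $p$, as in [1], each coordinate is specified as the unique root of a monotone equation. Bisection of $[a_i,b_i]$ evaluates it to any desired precision.

**Corollary 1 (the discovery theorem of [1]).** *Under the same assumptions on $D$, for every $n\ge1$ and $1\le p<\infty$, the probes in (1) discover the whole database. In the Euclidean plane their spacing is $c/4$.*

*Proof.* Adding $n^{1/p}c'\le c/2$ and $2c'\le c/2$ shows that Theorem 1 applies with $h=c'$. ∎

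This completes the proof of the main theorem. The next two subsections are supplements.

### 2.2 The Original Selection Rule

Corollary 1 uses exactly the queries of [1], but processes the answers differently. Theorem 1 of [1] is phrased in terms of a particular procedure, the General Probe Algorithm, so we also verify that procedure's selection rule. The verification is a condensed form of the reasoning in [1].

**Proposition 1.** *Let $1<p<\infty$, $h=c'$, and $l_i<u_i$ for all $i$. At every probe $v$ with $f(v)\le c/4$, choose a neighbor $w\ne v$ on each axis $i$, and save the point whose $i$th coordinate is the real solution of*

$$|t-w_i|^p-|t-v_i|^p=f(w)^p-f(v)^p. \tag{3}$$

*Then the point saved at $v$ is the data point closest to $v$, and every data point is saved.*

*Proof.* Let $y$ be a data point closest to $v$. Then $\|w-y\|\le c'+c/4\le c/2$, so $f(w)=\|w-y\|$ as in (ii), and $y_i$ solves (3). The solution is unique, because an increment of the strictly convex function $|t|^p$ over a fixed nonzero step is strictly monotone. Every data point is saved at its roundings, which lie within $n^{1/p}c'/2\le c/4$ of it. ∎

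For $n=p=2$ and $w=v+he_i$, equation (3) gives

$$t=v_i+\frac h2-\frac{f(w)^2-f(v)^2}{2h},$$

which is the formula in lines 13–14 of the General Probe Algorithm. That algorithm is therefore correct once its last row and column are also tested, using lower neighbors where upper ones are missing. Section 3 shows that both this correction and the restriction to $p>1$ are needed.

### 2.3 Extension to a Region and to the Maximum Norm

Suppose that $D$ also has points outside the box, with the same separation $c$. Add one layer of probes on every side, and run Step 2 of Algorithm 1 only at the original probes. Each of these now has all $2n$ neighbors, so (i) and (ii) hold without assuming that $y$ is in the box. Only data points are saved, and they include all those in the box.

The definition of $l_p$ in [1] covers finite $p$. The maximum norm can be handled directly for any $h\le c/3$, and in particular for $h=c/4$. The roundings of data points are then exactly the probes with score at most $h/2$. Let $v$ be a rounding of $y\in D$, and let $w=v\pm he_i$ be a probe. Then

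$$h/2\le|w_i-y_i|\le 3h/2\le c/2,$$

while all other coordinates of $w$ and $y$ differ by at most $h/2$. Thus $f(w)=|w_i-y_i|$, and $y_i=w_i\mp f(w)$. If neither $v+he_i$ nor $v-he_i$ is a probe, then $y_i=l_i=u_i$.

## 3 Examples and Results

**A planar database.** Take $p=2$, the box $[0,4]^2$, and $D=\{(1.6,\,0.8),\ (4,4)\}$. Here $c=4$ and $h=c'=1$, and the local minima are $(2,1)$ and $(4,4)$. Algorithm 1 performs the following computations.

| Minimum | Axis | $a$ | $b$ | $f(a)^2$ | $f(b)^2$ | Equation (2) | $t$ |
|---|---|---|---|---|---|---|---|
| $(2,1)$ | 1 | $(1,1)$ | $(3,1)$ | 0.4 | 2 | $4t-8=-1.6$ | 1.6 |
| $(2,1)$ | 2 | $(2,0)$ | $(2,2)$ | 0.8 | 1.6 | $4t-4=-0.8$ | 0.8 |
| $(4,4)$ | 1 | $(3,4)$ | $(4,4)$ | 1 | 0 | $2t-7=1$ | 4 |
| $(4,4)$ | 2 | $(4,3)$ | $(4,4)$ | 1 | 0 | $2t-7=1$ | 4 |

The General Probe Algorithm, as printed in [1], tests only the probes in $\{0,1,2,3\}^2$. It saves only points within $c/4=1$ of a tested probe. All tested probes are at distance at least $\sqrt2$ from $(4,4)$, so it misses that point.

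**The $l_1$ norm.** Take $p=1$, $n=6$ and $c=12$, so that $c'=1$, and let the origin be an interior probe. Consider the two one-point databases

$$\{(2,1,0,0,0,0)\}\quad\text{and}\quad\{(1,2,0,0,0,0)\}.$$

Both give score $3=c/4$ at the origin, score $2$ at $e_1$ and $e_2$, and score $4$ at the other ten neighbors. So a probe can pass the threshold even though its score and those of all its neighbors fail to determine the data point. The same pair shows that the single-point result [1, Theorem 2], which queries $0,-e_1,\dots,-e_n$, is false for $p=1$.

The discovery theorem itself remains true for $p=1$, by Corollary 1. Algorithm 1 passes over the origin in this example because it is not a local minimum.

## 4 Discussion

The simplification comes from the choice of probes at which the equations are solved. A local minimum lies within half a step of its data point on every axis, so its neighbors enclose each unknown coordinate. The absolute values in the norm then disappear, and uniqueness needs only the fact that $t^p$ increases for $t\ge0$.

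The descent argument (i) thus takes the place of the score threshold and of the single-point theorem with its three derivative computations. One inequality replaces the two constraints on the spacing. The plane, the boundary of the box and the $l_1$ norm need no separate arguments.

The spacing $c/(n^{1/p}+2)$ allowed by Theorem 1 is strictly larger than $c'$ unless $n=2^p$. For fixed $p$, their ratio tends to $2$ as $n$ grows. We do not claim that this spacing is optimal, and, like [1], we assume that the scores are free of noise.
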